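# Limits of Recursive Weighting on Full Rooted Trees with the Finite-State Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakahara, Saito, Kamatsuka, and Matsushima defined a distribution on the full rooted subtrees of a base tree with $N$ inner nodes, whose expectations and posteriors are calculated recursively in $O(N)$ operations. We determine how far such recursions can be extended toward Rissanen's FSMX models, the context trees that define finite-state machines. With $s$ additions and multiplications per node, the least attainable Kullback–Leibler divergence from the uniform prior on these models is $\Theta(N/\log\log s)$. This holds unconditionally, from a sufficiently large constant $s$ up to $s=2^{cN/\log N}$, and an explicit construction attains it. Reproducing the prior costs $2^{\Theta(N/\log N)}$ operations, even if a total variation error of $0.99$ is allowed. We also prove that calculating the Bayes coding probability of a given sequence for the FSMX class is #P-hard, and that the exponent $N/\log N$ is optimal for all exact algorithms under the exponential time hypothesis.

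## I. Introduction

### A. Objective of this study

In this paper, we study the limits of the recursive calculation in [1]. There, a full rooted tree is generated by splitting nodes independently, and the expectation of any product over its nodes takes a constant number of operations per node. Richer priors become available if the recursion may use hidden states, mixtures, or another order of summation. We ask how much can be gained from $s$ operations per node.

We answer this question for a classical family of trees that is described by one further local rule, the finite-state machine (FSM) property. Let $N$ be the number of inner nodes of the base tree, and let $u$ be the uniform distribution on the trees with this property. Our results are as follows.

1. We construct a prior that needs $s$ operations per node and whose divergence from $u$ is $O(N/\log\log s)$ (Theorem 1).
2. No recursion of that cost does better by more than a constant factor (Theorem 2). Hence the distributions of [1] lose $\Omega(N)$ bits, and the best recursions of any polynomial cost $N^C$, $C>1$, lose $\Theta(N/\log\log N)$ bits.
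3. The exact Bayes coding probability of a data sequence is #P-hard to calculate. The running time $2^{O(N/\log N)}$ is attainable, and it is optimal under the exponential time hypothesis (ETH) (Theorem 3).

### B. Examples of applications

In source coding, a context tree with the FSM property is called an FSMX model [2]. Its current context and the next symbol determine the next context, so the contexts are the states of a Markov chain. In time series modeling, the same property is called perfect memory [3]. Martín, Seroussi, and Weinberger [4] used the FSM closure of a tree to obtain linear-time codes.

Context tree weighting (CTW) was first presented as a code for FSMX sources [5]. However, CTW [6] and its Bayesian formulations [7], [8] sum over all full trees, with or without the FSM property. The distribution of [1] generalizes their priors. Recently, Paulichen and Freguglia [9] expressed depth and renewal hypotheses by node weights and calculated exact Bayes factors for them. They also showed that node weights describe the same distributions as [1]. To our knowledge, no lower bound was known for weighting over the FSMX class itself.

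Our recursions are monotone arithmetic circuits, which are closely related to sum-product networks. Lower bounds for exact calculation go back to Jerrum and Snir [10], and bounds in terms of graph width are given in [11]. Martens and Medabalimi [12] treated approximation with vanishing error, and Leland and Choi [13] proved a size bound for deterministic circuits with constant error. Theorem 2 requires no determinism, and it gives the order of the optimal error throughout the range of costs. Counting the down-sets of a general partial order is #P-complete [14]. In Theorem 3, by contrast, the order is fixed by the depth, and the hard instance must be encoded in the data.

### C. Organization of this paper

Section II fixes the notations. Section III defines the new distribution and derives its recursion. Section IV states the lower bounds and their consequences. Sections V, VI, and VII contain a discussion, future work, and the conclusion.

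## II. Notations used for full rooted trees and recursions

Fix $k\ge2$ and $A=\{0,\dots,k-1\}$. Logarithms are binary, and implicit constants may depend on $k$. A *subword* is always contiguous. For a nonempty word $y$, let $y^-$ and $y^+$ denote $y$ without its last and its first symbol, respectively.

The nodes of the base tree are the words of length at most $d$, where $d\ge2$. The root is the empty word $\lambda$, and the children of $v$ are $vb$, $b\in A$. Let $\mathcal I_{\rm p}$ be the set of words shorter than $d$, and let $N=|\mathcal I_{\rm p}|$, so that $k^{d-1}\le N<2k^{d-1}$. The *height* of $v\in\mathcal I_{\rm p}$ is $d-1-|v|$.

Let $\mathcal T$ be the set of full rooted subtrees. We write $\mathcal I_\tau$ and $\mathcal L_\tau$ for the inner nodes and the leaves of $\tau$. We identify $\tau$ with $I=\mathcal I_\tau$, which is any subset of $\mathcal I_{\rm p}$ satisfying $y\in I\Rightarrow y^-\in I$ for nonempty $y$. The distribution of [1] is
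$$p(\tau)=\prod_{v\in\mathcal I_\tau}\alpha_v\prod_{v\in\mathcal L_\tau}(1-\alpha_v),\qquad \alpha_v=0\text{ for }|v|=d .$$
The CTW prior is the case $\alpha_v=1/2$ on $\mathcal I_{\rm p}$.

Contexts are written with the most recent symbol first. A leaf $v$ and a new symbol $a$ determine the next leaf exactly when $av$ is not an inner node. This holds for all leaves and symbols if and only if
$$y\in I\ \Rightarrow\ y^+\in I\qquad\text{for all nonempty }y. \tag{1}$$

**Definition 1.** Let $\mathcal F\subseteq\mathcal T$ be the set of trees satisfying (1), that is, the subword-closed subsets of $\mathcal I_{\rm p}$. Let $u$ be the uniform distribution on $\mathcal F$.

**Example 1.** For $k=2$ and $d=3$, we have $|\mathcal T|=26$ and $|\mathcal F|=22$. The tree $I=\{\lambda,0,01\}$ is not in $\mathcal F$. If the symbol $0$ is emitted at its leaf $1$, the next leaf may be either $010$ or $011$.

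**Definition 2.** A *recursion* for a distribution $w$ on $\mathcal T$ is a sequence of binary additions and multiplications that starts from variables $g(v),h(v)$ and nonnegative constants and produces the polynomial
$$\sum_{\tau\in\mathcal T}w(\tau)\prod_{v\in\mathcal I_\tau}g(v)\prod_{v\in\mathcal L_\tau}h(v). \tag{2}$$
Intermediate results may be reused. The *cost* is the number of operations. Let $\mathcal W(s)$ be the set of distributions having a recursion of cost at most $sN$.

The polynomial (2) is the expectation under Condition 1 of [1], and Theorem 4 of [1] shows that $p\in\mathcal W(k+3)$. A recursion in our sense need not follow the base tree.

**Remark 1.** Requiring (2) only for $g\equiv1$, as in source coding, changes the cost by $O(N)$. Indeed, every inner node $v$ of $\tau$ has exactly one leaf of the form $v0\cdots0$, so $g(v)$ can be absorbed into the variables $h(v0\cdots0)$.

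Finally, let $x=x_1\cdots x_n$ be a sequence with a given past $x_{1-d}\cdots x_0$. For $1\le|y|\le d+1$, let $\#(y)$ count the $t\in\{1,\dots,n\}$ for which $x_tx_{t-1}\cdots$ begins with $y$. Independent Dirichlet$(1/2,\dots,1/2)$ priors at the leaves give the Krichevsky–Trofimov likelihood
$$p(x|\tau)=\prod_{v\in\mathcal L_\tau}h(x,v),\qquad h(x,v)=\frac{\Gamma(k/2)}{\Gamma(k/2+\sum_a\#(av))}\prod_{a\in A}\frac{\Gamma(1/2+\#(av))}{\Gamma(1/2)} . \tag{3}$$
These numbers are rational. The Bayes coding probability for a prior $w$ is $P_w(x)=\sum_\tau w(\tau)p(x|\tau)$.

## III. Definition of relaxed distribution on full rooted subtrees

In this section, we remove a small fraction of the constraints (1), so that the others can be handled by a vector-valued recursion on the base tree. The removed constraints are selected by the minimizer rule used in document fingerprinting [15].

Let $1\le\ell\le(d-1)/4$ be an integer. Given a total order on $A^\ell$, let $\mathcal C$ consist of the words of length $2\ell$ whose $\ell+1$ subwords of length $\ell$ either are not all distinct or have their minimum in the first or last position.

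**Lemma 1.** For some order, $|\mathcal C|\le\delta k^{2\ell}$, where $\delta=\frac2{\ell+1}+\binom{\ell+1}2k^{-\ell}=O(1/\ell)$.

*Proof:* Choose the word and the order uniformly at random. Two given subwords coincide with probability $k^{-\ell}$, even when they overlap. If all are distinct, the position of the minimum is uniform. ∎

**Definition 3.** Fix such an order. A word $y\in\mathcal I_{\rm p}$ is *exceptional* if $|y|>3\ell$ and $y_{\ell+1}\cdots y_{3\ell}\in\mathcal C$. Let $\mathcal F_\ell\supseteq\mathcal F$ be the set of trees satisfying (1) for all non-exceptional $y$. Let $u_\ell$ be the uniform distribution on $\mathcal F_\ell$.

**Theorem 1.**

(a) For every $\tau\in\mathcal F$, $\log(u(\tau)/u_\ell(\tau))=O(N/\ell)$.

(b) The distribution $u_\ell$ has a recursion of cost $2^{O(k^{3\ell})}N$.

(c) The distribution $u$ has a recursion of cost $2^{O(N/\log N)}$.

*Proof:* (a) Let $\mathcal D$ be the set of all subwords of exceptional words. A word of $\mathcal D$ of height $j\le\ell$ has length at least $3\ell$, and it occurs in an exceptional word after at most $j$ symbols. It therefore covers positions $\ell+1,\dots,3\ell$ of that word, and contains an element of $\mathcal C$ at one of $j+1$ specified positions. Fewer than $k^{d-1-\ell}$ words have height greater than $\ell$. Hence
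$$|\mathcal D|\le k^{d-1}\Big(\delta\sum_{j\ge0}(j+1)k^{-j}+k^{-\ell}\Big)=O(N/\ell).$$
For $I\in\mathcal F_\ell$, the set $I\cup\mathcal D$ is subword-closed. The map $I\mapsto I\cup\mathcal D$ is at most $2^{|\mathcal D|}$-to-one, so $|\mathcal F_\ell|\le2^{|\mathcal D|}|\mathcal F|$.

(b) For $v\in\mathcal I_{\rm p}$ with $|v|>3\ell$, take the least $i\in\{\ell,\dots,2\ell-1\}$ that minimizes $v_{i+1}\cdots v_{i+\ell}$. Let $\kappa(v)$ be $v$ without its first $i$ symbols. Then
$$\kappa(vb)=\kappa(v)b,\qquad \kappa(av)=\kappa(v)\ \text{ if }av\text{ is not exceptional}. \tag{4}$$
The sets $\mathcal B_y=\kappa^{-1}(y)$ have at most $k^{2\ell}$ elements, and $\mathcal B_\lambda$ is empty.

Let $z_v\in\{0,1\}$ indicate $v\in I$, with $z_v=0$ for $|v|=d$. Up to normalization, (2) for $w=u_\ell$ is a sum over $z$ of a product of $O(N)$ terms. Some terms are the indicators of the constraints. In addition, each node $v$ contributes $g(v)$, $h(v)$, or $1$, as determined by $z_v$ and $z_{v^-}$.

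Fix $z$ on the set $\mathcal R$ of words of length at most $3\ell$. By (4), each term that still involves an unfixed variable can be assigned to an edge $(y,yb)$ of the base tree such that its unfixed variables lie in $\mathcal B_y\cup\mathcal B_{yb}$. Let $\Psi_{yb}$ be the product of the terms assigned to this edge. For an assignment $\zeta$ on $\mathcal B_y$, define
$$\phi(y,\zeta)=\prod_{b:\,yb\in\mathcal I_{\rm p}}\ \sum_{\zeta'\in\{0,1\}^{\mathcal B_{yb}}}\Psi_{yb}(\zeta,\zeta')\,\phi(yb,\zeta').$$
The sum over the unfixed variables is $\phi(\lambda,\emptyset)$ times the unassigned terms. It costs $O(4^{k^{2\ell}}N)$ operations. Adding over the $2^{|\mathcal R|}$ ways of fixing $z$ proves (b), since $|\mathcal R|<2k^{3\ell}$.

(c) We may assume $d\ge5$. Take $\ell=\lfloor(d-1)/4\rfloor$, and fix $z$ on $\mathcal R\cup\mathcal D$ in the same calculation. The removed constraints involve only words of $\mathcal D$, so they are enforced by omitting the assignments that violate them. We have $|\mathcal R|=O(N^{3/4})$ and $|\mathcal D|=O(N/\log N)$. ∎

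## IV. Limits of weighting on trees with the FSM property

In this section, we show that Theorem 1 is optimal. The proofs are given in the Appendix.

### A. Lower bound for all recursions

Let $B(u,w)=\sum_\tau\sqrt{u(\tau)w(\tau)}$ denote the Bhattacharyya coefficient.

**Theorem 2.** There are constants $c,s_0>0$, depending only on $k$, such that for $s_0\le s\le2^{cN/\log N}$ and every $w\in\mathcal W(s)$,
$$B(u,w)\le2^{-cN/\log\log s}.$$

**Corollary 1.** The least cost of a recursion for $u$ is $2^{\Theta(N/\log N)}$. So is the least cost among all distributions within total variation distance $0.99$ of $u$.

### B. Kullback–Leibler divergence and code length

**Corollary 2.** If $s_0$ is large enough, then for $s_0\le s\le2^{cN/\log N}$, each of the following is $\Theta(N/\log\log s)$:
$$\inf_{w\in\mathcal W(s)}\mathrm{KL}(u\|w),\qquad \inf_{w\in\mathcal W(s)}\max_{\tau\in\mathcal F}\log\frac{u(\tau)}{w(\tau)},\qquad \inf_{w\in\mathcal W(s)}\lim_{n\to\infty}\sum_{x\in A^n}P_u(x)\log\frac{P_u(x)}{P_w(x)} .$$

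The second quantity is the excess over $\log|\mathcal F|=\Theta(N)$, the minimax description length of an FSMX model. The third is the expected excess code length over the Bayes code.

**Example 2.** For a small fixed $\epsilon$ and large $d$, a loss of at most $\epsilon$ bits per node requires, and is attained with, $2^{2^{\Theta(1/\epsilon)}}$ operations per node.

### C. Bayes coding probability

Theorem 2 concerns recursions that work for every likelihood. The next theorem concerns arbitrary algorithms, including those that exploit the particular form (3).

**Theorem 3.** Let $\pi$ be either $u$ or the CTW prior conditioned on $\mathcal F$. Consider the exact calculation of $P_\pi(x)$ from $d$ and $x$, including its past.

(a) It can be done in time $2^{O(N/\log N)}\,\mathrm{poly}(n)$.

(b) It is #P-hard under polynomial-time Turing reductions, even for $n=\Theta(N^2)$.

(c) Under ETH, it cannot be done in time $2^{o(N/\log N)}\,\mathrm{poly}(n)$.

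The same statements hold for the posterior probability $\Pr\{T\in\mathcal F\mid x\}$ when $T$ follows the CTW prior.

**Remark 2.** In [1], the mode and the expectation are obtained from the same recursion. On $\mathcal F$ their complexities differ. The logarithm of $\pi(\tau)p(x|\tau)$ is a constant plus a sum of weights over $\mathcal I_\tau$ (see Appendix C). Its maximization over subword-closed sets is a maximum-weight closure problem, which is solved by one minimum cut [16].

## V. Discussion

The results distinguish the FSM hypothesis from the hypotheses treated in [9] and the node events treated in [1]. Those have linear-time posterior probabilities. The FSM property is also a conjunction of constraints on pairs of nodes, but the pairs form de Bruijn graphs. In these graphs, a small set of $L$ vertices has a boundary of order at least $L/\log L$. With $s$ operations per node, a recursion can preserve the dependence within sets of only about $\log s$ nodes. These two logarithms account for $\log\log s$.

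Three limitations should be noted. First, the loss in Corollary 2 does not grow with $n$, so it does not affect the universality of CTW. Second, Theorem 2 is a statement about the uniform prior. The CTW prior gives probability at least $1/2$ to $\mathcal F$, so ordinary CTW is within one bit of its conditioned version, although the exact value is hard to calculate. Third, our constants are far from optimal, and the bounds are asymptotic in $d$.

## VI. Future work

Theorem 3 does not exclude fast randomized approximation of $P_\pi(x)$. This problem is related to approximately counting independent sets in bipartite graphs, for which a subexponential algorithm was recently given [17]. It also remains to find the leading constant in Corollary 2, if one exists, and the corresponding trade-off for quadtrees whose adjacent blocks must have comparable sizes.

## VII. Conclusion

We determined the cost of extending the recursion of [1] to trees with the FSM property. With $s$ operations per node, the optimal loss against the uniform prior is $\Theta(N/\log\log s)$ bits, and removing it costs $2^{\Theta(N/\log N)}$ operations. Under ETH, the same exponent governs the exact Bayes code on data sequences.

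## Appendix

Throughout, $m=d-2$. The de Bruijn graph $G_m$ has vertex set $A^m$ and edge set $A^{m+1}$, and the edge $e$ joins $e^-$ and $e^+$. Thus its vertices and edges are the words of heights $1$ and $0$. Each vertex meets at most $2k$ edges.

### A. Proof of Theorem 2

Call a distribution on subsets of $\mathcal I_{\rm p}$ an *$L$-product* if $\mathcal I_{\rm p}$ has a partition into blocks of size at most $L$ whose intersections with the random subset are independent. We first dominate $w$ by a small number of $L$-products. We then show that $u$ is far from each of them. The first step uses parse trees [10] and is a variant of depth reduction for multilinear circuits (see, e.g., [18]).

**Lemma 2.** Let $s\ge1$, $L\ge2$, and $w\in\mathcal W(s)$. Then $w\le w_1+\dots+w_J$ for some $L$-products $w_i$, where $J\le(6sL)^{N/L}$.

*Proof:* Set $h\equiv1$. The recursion becomes a circuit for the multilinear polynomial $\sum_Iw(I)\prod_{v\in I}g(v)$. Eliminate the gates that compute zero or are unused, and replace the gates without variables by constants, with a separate copy for each use. Append a final multiplication by $1$.

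The *scope* of a gate is the set of variables in its polynomial. Since nothing cancels, it is the union of the scopes of its inputs, and the two inputs of a multiplication have disjoint scopes.

A *parse tree* starts at the output and keeps both inputs of every multiplication and one input of every addition that it reaches. Its monomial is the product of its leaves. The output polynomial is the sum of these monomials. By disjointness,

$(*)$ two gates of a parse tree have disjoint scopes unless one lies below the other.

Process a parse tree from the leaves upward. Mark a non-output gate if its scope has at least $L$ variables outside the scopes of the marked gates below it. These sets of variables are disjoint, so at most $N/L$ gates are marked, and no leaf is marked. Finally, mark the output. The *record* of the tree consists of the marked gates and the input kept at each marked addition. The number of records is at most
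$$\sum_{i\le N/L}\binom{2\lfloor sN\rfloor}{i}\le(6sL)^{N/L}.$$

Fix a record $Z$ that occurs. Consider all parse trees that contain its gates and make its choices. They all contain the kept inputs of the gates of $Z$. By $(*)$ and acyclicity, these inputs and the gates of $Z$ are nested in the same way in all of the trees. Deleting the gates of $Z$ cuts each tree into pieces, one for each kept input $\gamma\notin Z$. Pieces taken from different trees join to form another such tree. Hence the sum of the monomials of these trees is a product, with one polynomial for each $\gamma$.

By $(*)$, the polynomial for $\gamma$ involves only the variables in the scope of $\gamma$ that are outside the scopes of the gates of $Z$ below $\gamma$. These sets are disjoint. Each has fewer than $L$ elements, because $\gamma$ was unmarked in a tree with record $Z$. The remaining variables never occur, and we make them singleton blocks.

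The coefficients of the product sum to at most $1$. Normalization therefore does not decrease them, and it gives an $L$-product. Every parse tree is counted under its own record, which proves the lemma. ∎

A word can be inner only if all of its subwords, of which there may be order $d^2$, are inner. The next lemma shows that this nevertheless has probability bounded away from zero.

**Lemma 3.** There is $c_0>0$, depending only on $k$, such that $u\{v\in I\}\ge c_0$ for all $d$ and all $v\in\mathcal I_{\rm p}$.

*Proof:* For $j\ge1$, let $\varepsilon_j$ be the maximum of $u\{v\notin I\}$ over the words of height $2j$, or $0$ if there are none. Fix $v$ of height $2j$. Let
$$Y=\{yvy':y,y'\in A^j\},$$
which consists of $k^{2j}$ words of height $0$. Let $X$ be the set of their subwords. Let $X'\subseteq X$ be the set of subwords of the words $yv$ and $vy'$. Every word of $X\setminus X'$ contains $v$. At most $K_j=2k^j(3j+1)^2$ words of $X'$ have height at most $4j$.

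Let $E$ be the event that $v\notin I$ and that $I$ contains all words of $X'$ of height at least $4j$. The latter condition needs checking only at height $4j$, so it fails with probability at most $K_j\varepsilon_{2j}$.

For $I\in E$ and $Y'\subseteq Y$, the set $I\cup(X\setminus Y)\cup Y'$ belongs to $\mathcal F$. No word of $I$ contains $v$. Hence this set determines $Y'$ and $I\setminus X$, and at most $2^{K_j}$ possibilities remain for $I\cap X$. Thus $|E|\,2^{k^{2j}}\le2^{K_j}|\mathcal F|$, and
$$\varepsilon_j\le2^{K_j-k^{2j}}+K_j\varepsilon_{2j}.$$
Choose $j_0\ge2$ such that both $2^{K_j-k^{2j}}$ and $K_jk^{-4j}$ are at most $k^{-2j}/2$ for all $j\ge j_0$. Downward induction gives $\varepsilon_j\le k^{-2j}$ for $j\ge j_0$.

It suffices to prove the lemma for a word $v$ of height $0$. It has at most $2j_0+1$ subwords of height $2j_0$, and with probability at least $1/2$ they all belong to $I$. On this event, adding all subwords of $v$ to $I$ is an at most $2^{(2j_0+1)^2}$-to-one map into $\{I\in\mathcal F:v\in I\}$. We may take $c_0=2^{-1-(2j_0+1)^2}$. ∎

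**Lemma 4.** There is $c_1>0$, depending only on $k$, such that for $2\le L\le k^m/2$, every $L$-product $w'$ satisfies $B(u,w')\le2^{-c_1N/\log L}$.

*Proof:* First, we find many constrained pairs that are separated by the partition. Let $j=\lceil\log_k2L\rceil\le m$. A uniformly random word of length $m+j$ describes a walk of $j$ edges in $G_m$, each of which is uniformly distributed. Given the first vertex, the last is uniform on $k^j\ge2L$ vertices, so it lies in another block with probability at least $1/2$. Hence at least a fraction $1/(2j)$ of the edges have their ends in different blocks.

By averaging, some coloring of the blocks with two colors gives at least $k^{m+1}/(4j)$ edges with differently colored ends. Each such edge is itself a word with a color, so one of its ends has the opposite color to it. Pair the edge with that end. Select pairs $(v_1,e_1),\dots,(v_M,e_M)$ greedily so that the vertices $v_i$ are distinct and non-adjacent. Each selection excludes at most $2k(2k+1)$ pairs, so $M=\Omega(N/\log L)$.

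Next, let $\omega$ be the restriction of $I$ to the words outside these pairs. Call pair $i$ *free* if $v_i^-$, $v_i^+$, and the other end of $e_i$ are in $I$, and no edge at $v_i$ other than $e_i$ is in $I$. This depends only on $\omega$. Let $F(\omega)$ be the number of free pairs.

No constraint joins two different pairs, so under $u$ the pairs are independent given $\omega$. A free pair is uniform on $\emptyset$, $\{v_i\}$, and $\{v_i,e_i\}$. Let $U_i$ be the $2\times2$ matrix of square roots of the conditional probabilities of pair $i$, with rows indexed by its member of the first color. Its Frobenius norm is $1$, so its operator norm is at most $1$. For a free pair,
$$\|U_i\|^2=\frac13\left\|\begin{pmatrix}1&0\\1&1\end{pmatrix}\right\|^2=\frac{3+\sqrt5}6=:\beta<1 .$$
Under $w'$, the two color classes are independent given $\omega$. The Bhattacharyya coefficient of the two conditional distributions therefore has the form $\xi^{\top}(U_1\otimes\cdots\otimes U_M)\xi'$ with unit vectors $\xi,\xi'$. It is at most $\beta^{F(\omega)/2}$. By the Cauchy–Schwarz inequality,
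$$B(u,w')\le\sum_\omega\sqrt{u(\omega)w'(\omega)}\,\beta^{F(\omega)/2}\le\big(\mathbb E_u[\beta^F]\big)^{1/2}. \tag{5}$$

Lastly, let $E_i$ be the event that $e_i\in I$ and no other edge at $v_i$ is in $I$. It implies that pair $i$ is free. Condition on which of the edges not at $v_i$ belong to $I$. This determines all $E_{i'}$ with $i'\ne i$.

Let $I'$ consist of the words of $I$ of length at most $m$. Its conditional distribution is the uniform distribution on the subword-closed sets for depth $d-1$, reweighted by the product of two functions:

- the indicator that $I'$ contains the ends of all edges conditioned to be in $I$;
- $2$ raised to the number of edges at $v_i$ with both ends in $I'$.

Both are increasing in $I'$. The FKG inequality [19] states that increasing functions are nonnegatively correlated under the uniform distribution on a family closed under union and intersection. We apply it once to remove the reweighting and once to separate the two ends of $e_i$. By Lemma 3, both ends are then in $I'$ with conditional probability at least $c_0^2$. Given such an $I'$, the available edges at $v_i$ are included independently with probability $1/2$. Hence $E_i$ has conditional probability at least $c_0^24^{-k}$, and
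$$\mathbb E_u[\beta^F]\le\big(1-(1-\beta)c_0^24^{-k}\big)^M .$$
Together with (5), this proves the lemma. ∎

To prove Theorem 2, take $L=\lceil(8/c_1)\log s\,\log\log s\rceil$. For a large $s_0$, we have $L\ge2$, $\log L\le2\log\log s$, and $\log(6sL)\le2\log s$. Since $\log s\,\log\log s\le cN$ for $c\le1$, a small $c$ ensures $L\le k^m/2$. Lemmas 2 and 4 give
$$B(u,w)\le\sum_{i=1}^JB(u,w_i)\le2^{(2N\log s)/L-c_1N/(2\log\log s)}\le2^{-c_1N/(4\log\log s)} .$$
Taking $c\le c_1/4$ completes the proof. ∎

### B. Proof of Corollaries 1 and 2

The total variation distance between $u$ and $w$ is at least $1-B(u,w)$. Corollary 1 follows from Theorem 1(c) and from Theorem 2 with $s=2^{cN/\log N}$.

For Corollary 2, Jensen's inequality gives
$$-2\log B(u,w)\le\mathrm{KL}(u\|w)\le\max_{\tau\in\mathcal F}\log\frac{u(\tau)}{w(\tau)} .$$
Theorem 2 bounds the left side from below. For the right side, take $w=u_\ell$ with $\ell=\lfloor c'\log\log s\rfloor$. If $c'$ is small and $s_0$ is large, then $1\le\ell\le(d-1)/4$ and $u_\ell\in\mathcal W(s)$ by Theorem 1(b). Theorem 1(a) gives the upper bound.

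It remains to treat the third quantity. Under the Dirichlet prior, the distributions at the leaves are almost surely positive and pairwise distinct. The limiting conditional frequencies of order $d$ then identify $\tau$. Hence the measures $p(\cdot|\tau)$ on infinite sequences are mutually singular, and the divergence between their mixtures under $u$ and $w$ equals $\mathrm{KL}(u\|w)$. The divergences on the first $n$ symbols increase to this value. ∎

### C. Proof of Theorem 3

Both priors have the form $\pi(I)\propto\prod_{v\in I}\theta_v$ on $\mathcal F$. For $u$, we have $\theta_v=1$. For the conditioned CTW prior, $\theta_v=1$ at height $0$ and $\theta_v=2^{-k}$ elsewhere. Moreover,
$$p(x|\tau)=h(x,\lambda)\prod_{v\in\mathcal I_\tau}\rho_v(x),\qquad \rho_v(x)=\frac{\prod_bh(x,vb)}{h(x,v)} . \tag{6}$$

Part (a) follows by evaluating the recursion of Theorem 1(c) for the weighted sum and for its normalizing constant. The order in Lemma 1 can be found by exhaustive search within the stated time, and all intermediate numbers have $\mathrm{poly}(N,n)$ bits.

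For (b) and (c), we use two known facts about graphs with $\nu$ vertices and maximum degree $3$.

- Counting their independent sets is #P-hard [20].
- Under ETH, there is $\eta>0$ such that their independence number cannot be found in time $O(2^{\eta\nu})$ [21], [22].

The first lemma uses polynomial interpolation, in the manner of [23], to pass from data sequences to arbitrary weights.

**Lemma 5.** Let $d\ge3$. Suppose an oracle returns $P_\pi(x)$ times a positive constant independent of $x$. Let rational numbers $f_v,f_e$ be given on the vertices and edges of $G_m$, taking $O(1)$ distinct values. Then
$$Z(f)=\sum_{z\in\{0,1\}^{A^m}}\ \prod_{v}f_v^{z_v}\prod_{e}\big(1+f_ez_{e^-}z_{e^+}\big)$$
can be calculated in time polynomial in $N$ and the bit length of $f$, using queries of length $\Theta(N^2)$.

*Proof:* First, we construct the queries. Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(a)=0$ otherwise. Choose integers $\Delta_v\in[0,2N]$ for the words of height at most $2$, and put $\Delta_v=0$ for the others. For $|y|\le d+1$, define
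$$n(y)=k^{d+1-|y|}\Big(13N+\sum\Delta_v\chi(a)\chi(b)\Big),$$
where the sum runs over all occurrences in $y$ of subwords $avb$ with $a,b\in A$. At most six terms are nonzero, so $n(y)>0$. Since $\sum_a\chi(a)=0$,
$$\sum_an(ay)=\sum_bn(yb)=n(y)\qquad(|y|\le d).$$
Consider the directed multigraph on $A^d$ with $n(y)$ arcs from $y^+$ to $y^-$ for each $y\in A^{d+1}$. It is connected and balanced. An Eulerian circuit spells a sequence $x$ of length $13Nk^{d+1}$ with $\#(y)=n(y)$.

By (3), $\rho_v(x)$ is a function of the table $(n(avb))_{a,b}$. If $v$ has height $j$, then
$$n(avb)=n^0_v(a,b)+k^j\Delta_v\chi(a)\chi(b),$$
where the table $n_v^0$ depends only on the values of $\Delta$ at heights greater than $j$. The row and column sums do not depend on $\Delta_v$. As a function of $\Delta_v$, therefore, $\rho_v$ is a positive constant times $\prod_{a,b}\Gamma(1/2+n(avb))$. This is strictly log-convex, so it takes at least $N+1$ distinct values on $\{0,\dots,2N\}$.

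Next, let $\Phi(\rho)=\sum_{I\in\mathcal F}\pi(I)\prod_{v\in I}\rho_v$, multiplied by the constant of the oracle. For $0\le j\le3$, a *$j$-evaluation* calculates $\Phi$ at a point of the following kind. At heights less than $j$, the $\rho_v$ are prescribed rational numbers. At the other heights, they result from prescribed values of $\Delta$ at those heights. The prescribed numbers take $O(1)$ distinct values.

By (6), a $0$-evaluation takes one query. To perform a $(j+1)$-evaluation, group the words of height $j$ by their prescribed value and their table $n^0_v$. There are $O(1)$ groups, because each table entry is determined by boundedly many of the prescribed values of $\Delta$, with signs. With one common variable for each group, $\Phi$ is a polynomial in $O(1)$ variables, of degree at most $N$ in each. Giving the words of a group a common $\Delta_v$ gives them a common $\rho_v$ and does not affect greater heights. Thus $j$-evaluations supply the values of this polynomial on a grid with $N+1$ points in each coordinate, and interpolation gives the prescribed value. Consequently, $3$-evaluations take polynomial time.

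Lastly, give all words of height $2$ a common variable $t$, and give each word $y$ of height $0$ or $1$ the value $f_y/\theta_y$. Interpolate in $t$. The coefficient of $t^{k^{m-1}}$ collects the sets $I$ that contain every word shorter than $m$. It equals $Z(f)$ times a positive constant independent of $f$. This constant is found by taking $f\equiv0$, for which $Z(f)=1$. ∎

The second lemma places most of a sparse graph in a de Bruijn graph that is larger only by a logarithmic factor. Its routing step is the classical argument for Beneš networks [24].

**Lemma 6.** Let $H$ have $\nu\ge2$ vertices and maximum degree $3$, and let $0<\epsilon<1$. In time $\mathrm{poly}(\nu/\epsilon)$, we can find

- an integer $m$ with $\nu\le k^m=O(\epsilon^{-1}\nu\log\nu)$,
- a set $V'$ of at least $(1-\epsilon)\nu$ vertices of $H$, and
- disjoint connected vertex sets $X_q$ of $G_m$, for $q\in V'$,

such that an edge of $G_m$ joins $X_q$ and $X_{q'}$ whenever $q,q'\in V'$ are adjacent in $H$.

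*Proof:* Let $r=\lceil\log_k\nu\rceil+2$, and give the vertices distinct names $\langle q\rangle\in A^{r-2}$. The *links* are the pairs $(q,q)$, together with one ordered pair $(q,q')$ for each edge of $H$. Write link $i$ as $(q_i^0,q_i^1)$. For each side $\sigma\in\{0,1\}$, a vertex occurs on that side of at most $4\le k^2$ links. Hence we can prefix two symbols to $\langle q_i^\sigma\rangle$ to obtain words $\mathbf a_i^\sigma\in A^r$ that are distinct as $i$ varies.

First, we choose $\mathbf b_i\in A^r$ with the following property.

$(**)$ For each $\sigma$ and each $0\le t\le r$, the subwords of $\mathbf a_i^\sigma\mathbf b_i$ of length $r$ that start after $t$ symbols are distinct as $i$ varies.

This holds for $t=0$. Suppose the first $t<r$ symbols of all $\mathbf b_i$ have been chosen. After deleting the first symbol of each current subword, at most $k$ links on each side share a word. Regard each link as an edge between its two shortened words, one on each side. This bipartite multigraph has a proper edge coloring with $k$ colors by Kőnig's theorem, and one can be found in polynomial time. Take the color of link $i$ as the next symbol of $\mathbf b_i$.

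Next, let $l$ be the least integer with $5rk^{3-l}\le\epsilon$, so that $l\ge4$. Put $\mathbf M=0^{l-1}1$ and $m=r+1+l$. This $m$ has the required size. Add one uniformly random word to all names and another to all $\mathbf b_i$, symbolwise modulo $k$. Property $(**)$ is preserved. Discard $q$ if $0^{l-3}$ occurs in $\langle q\rangle$ or in some $\mathbf b_i$ with $q_i^0=q$. This has probability at most $5rk^{3-l}\le\epsilon$. By trying all $\mathrm{poly}(\nu)$ choices of the two words, we discard at most $\epsilon\nu$ vertices. Let $V'$ be the rest, and keep only the links with both ends in $V'$.

Let $W_i^\sigma$ be the walk in $G_m$ formed by the subwords of length $m$ of
$$\mathbf a_i^\sigma\,\sigma\,\mathbf M\,\mathbf b_i\,0 .$$
The walks $W_i^0$ and $W_i^1$ end at the same vertex $\mathbf M\mathbf b_i0$. Define
$$K_q^\sigma=\{y\,\langle q\rangle\,\sigma\,\mathbf M\,y':|y|+|y'|=2\}.$$
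This set is connected, and it contains the first vertex of $W_i^\sigma$ whenever $q_i^\sigma=q$. Let $X_q$ be the union of $K_q^0$, $K_q^1$, the walks $W_i^0$ with $q_i^0=q$, and the walks $W_i^1$ with $q_i^1=q$ without their last vertices. The link $(q,q)$ makes $X_q$ connected, and a link $(q,q')$ gives the required edge.

Lastly, we check disjointness. Two occurrences of $\mathbf M$ cannot overlap. By the discarding rule, every word in these sets therefore contains $\mathbf M$ exactly once. Let $t$ be the number of symbols following it.

- If $t\le2$, the word displays $\langle q\rangle$.
- If $3\le t\le r$, it displays $\sigma$, and $(**)$ determines $i$.
- If $t=r+1$, it displays $\mathbf b_i$, which determines $i$, and it was assigned to $q_i^0$.

In each case, the word determines $q$. ∎

We now combine the lemmas at depth $d=m+2$. For $V''\subseteq V'$, choose a spanning tree and a root $v_q$ in each $X_q$, $q\in V''$. Choose also one connecting edge for each edge of the induced graph $H[V'']$. For $z\in\{0,1\}^{A^m}$, put
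$$Q(z)=(\nu+1)\Big[\sum_{e\text{ tree edge}}(z_{e^-}-z_{e^+})^2+\sum_{e\text{ connecting edge}}z_{e^-}z_{e^+}\Big]+\sum_{q\in V''}z_{v_q}.$$
For $j\le\nu$, the number of $z$ with $Q(z)=j$ is the number of independent sets of size $j$ in $H[V'']$, multiplied by $2$ for each unused vertex of $G_m$.

Since $z_v^2=z_v$, we can write $Q(z)=\sum_vC_vz_v+\sum_eC_ez_{e^-}z_{e^+}$. The coefficients are integers of magnitude $O(\nu)$ and take $O(1)$ distinct values. Set $t=2^{k^m+1}$, $f_v=t^{C_v}$, and $f_e=t^{C_e}-1$. Then $Z(f)=\sum_zt^{Q(z)}$, and its digits in base $t$ are the required counts. By Lemma 5, we can thus count the independent sets of $H[V'']$ of every size in time $\mathrm{poly}(N)$ with the oracle.

For (b), take $\epsilon=1/(2\nu)$. No vertex is discarded, and $N=\mathrm{poly}(\nu)$.

For (c), fix a rational $\epsilon<\min\{\eta,1\}$. Then $\nu\le N=O(\nu\log\nu)$, so $N/\log N=O(\nu)$. Enumerate the independent subsets of the discarded vertices. For each, let $V''$ consist of the vertices of $V'$ with no neighbor in it, and find the independence number of $H[V'']$ as above. An algorithm with running time $2^{o(N/\log N)}\mathrm{poly}(n)$ would then give the independence number of $H$ in time $2^{\epsilon\nu+o(\nu)}$, which contradicts ETH.

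Finally, for the CTW prior $p$ and its conditioned version $\pi$,
$$\Pr\{T\in\mathcal F\mid x\}\,P_p(x)=p(\mathcal F)\,P_\pi(x).$$
The value $P_p(x)$ is calculated in polynomial time by [1], and $p(\mathcal F)$ is a positive constant independent of $x$, as Lemma 5 permits. The right side is also a sum of the kind evaluated in part (a). Hence all three statements hold for the posterior probability. ∎
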